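\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cd}{C_{\rm diag}}
\newcommand{\Cs}{C_{\rm SISO}}
\newcommand{\Cb}{C_{\rm B}}
\newcommand{\mb}{m_{\rm B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Polynomial-Time Coding at the Parallel-Channel Rate for Arbitrary Sensing Matrices and Fixed Constellations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a coded linear system with white Gaussian noise whose inputs must lie in a fixed finite constellation. The sensing matrix is arbitrary, constant over a codeword, and known to the receiver. Let $\Cd$ be the constrained capacity of the diagonal system with the same singular values. We prove that $\Cd$ can be approached within $\epsilon$, without precoding, by dithered codes whose length and complexity are polynomial in the matrix dimensions and $1/\epsilon$. For a general constellation, the transmitter is assumed to know the matrix. For quadrature phase-shift keying (QPSK) it need not: one code of rate $R-\epsilon$ serves all matrices with $\Cd\ge R$. No larger rate can be guaranteed from the singular values, at any complexity. These results need no random-matrix model, state evolution, replica method or curve matching. With an orthogonal approximate message passing (OAMP) receiver, the same QPSK codes also approach the replica constrained capacity of large unitarily invariant systems, provided that state evolution has a unique fixed point and does not jump as columns are removed.
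\end{abstract}

\section{Introduction}

Let $\bm x\in\mathbb C^N$ be sent through the linear system
\begin{equation}\label{eq:sys}
\bm y=\bm{Ax}+\bm n,
\end{equation}
with sensing matrix $\bm A\in\mathbb C^{M\times N}$ and white Gaussian noise $\bm n$. The entries of $\bm x$ belong to a finite constellation and are protected by a forward error control (FEC) code. The model covers multi-antenna links, intersymbol interference (ISI) and doubly selective channels. Optimal detection is NP-hard \cite{Verdu}, and the usual demapper for a capacity-achieving code sums exponentially many terms. Efficient schemes for several related settings are known.
\begin{itemize}
\item With Gaussian signaling, linear minimum mean squared error (LMMSE) filtering and successive cancellation lose no rate \cite{Foschini,VG}.
\item A precoder can diagonalize $\bm A$ \cite{LTV}, prepare it for integer forcing \cite{OE}, or randomize it \cite{RM}. The channel inputs then leave the constellation, which a transmitter with low-resolution converters cannot allow.
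\item When $\bm A$ is large and right-unitarily invariant, orthogonal approximate message passing (OAMP) \cite{MP} is described by state evolution (SE) \cite{RSF,Takeuchi}.
\end{itemize}

The last case, a large unitarily invariant system (LUIS), is our starting point. Liu, Liang and Ping \cite{LLP} wrote its replica constrained capacity as an area and showed that OAMP with FEC decoding attains it. They assume a unique SE fixed point, the validity of SE with a decoder in the loop, and the existence of a code whose transfer curve matches the spectrum of $\bm A$. Their analysis gives no guarantee for a prescribed matrix.

We ask what rate is achievable in polynomial time for \emph{every} matrix with given singular values. One such matrix is diagonal, so the answer cannot exceed the constrained capacity $\Cd$ of the corresponding parallel single-input single-output (SISO) channels. We show that this bound is attained. All our codes use a shared dither.
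\begin{itemize}
\item For every finite constellation and every $\bm A$ known at both ends, $\Cd$ is approached in polynomial time (Theorem~\ref{th:any}). A footnote in \cite{LLP} recalls that an informed transmitter can reduce \eqref{eq:sys} to parallel channels. We obtain the equal-power rate of these channels while sending only constellation points.
\item For quadrature phase-shift keying (QPSK), the transmitter needs no knowledge of $\bm A$. A single code of rate $R-\epsilon$ is decodable in polynomial time whenever $\Cd\ge R$ (Theorem~\ref{th:qpsk}).
\item The same QPSK codes, decoded with OAMP, approach the replica constrained capacity of a LUIS whose SE has a unique fixed point and no jump as the load varies (Theorem~\ref{th:luis}). The codes do not depend on the spectrum, and only un-coded SE is used.
\end{itemize}

The closest earlier results concern ISI channels. Shamai and Laroia \cite{SL} conjectured that treating the residual interference of LMMSE cancellation as Gaussian gives a lower bound on the rate. Carmon, Shamai and Weissman \cite{CSW} proved that this expression is at least $\Cd$ for binary and QPSK inputs, and found that it can be smaller for large constellations; see also \cite{PP}. However, Carmon and Shamai \cite{CS} showed that the expression can exceed the true rate of that receiver, even for binary inputs. The comparison in \cite{CSW} therefore does not give an achievable rate. For binary inputs we show that the loss from non-Gaussian interference never exceeds the margin in that comparison (Theorem~\ref{th:sic}).

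General constellations need another method. The transmitter sends un-coded symbols and later describes, digitally, artificial observations of the weak eigenmodes. These are scheduled so that the receiver always holds an observation of $\bm x$ in \emph{exactly} white Gaussian noise. This is the property that OAMP obtains asymptotically from a Haar matrix. A symbol-by-symbol estimator then suffices, and the length of the description is an area under its MMSE curve.

Several ingredients are borrowed. Compressing a chain of noisy observations with a denoiser is familiar from diffusion models \cite{Kingma}, and \cite{SNIPS} treats singular directions according to the current noise level in posterior sampling. We also use bits-back coding \cite{HvC}, block chaining \cite{BM}, and the staircase construction of universal polar codes \cite{HU}.

\section{System Model and Preliminaries}

Logarithms are natural. We absorb the signal-to-noise ratio (SNR) into $\bm A$, so $\bm n\sim\mathcal{CN}(\bm 0,\bm I)$. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $\bm A^{\rm H}\bm A$, with orthonormal eigenvectors $\bm v_1,\dots,\bm v_N$. Fix a distribution $P_X$ of unit power and entropy $H_X$ on a finite constellation $\mathcal S\subset\mathbb C$. For $x\sim P_X$ and $z\sim\mathcal{CN}(0,1)$, let $\hat\phi_\rho$ be the posterior mean of $x$ given $\sqrt\rho\,x+z$, and let $m(\rho)$ be its mean squared error. The I-MMSE relation \cite{GSV} gives
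\begin{equation}\label{eq:immse}
\Cs(\rho)\equiv I(x;\sqrt\rho\,x+z)=\int_0^\rho m(u)\,du,\qquad H_X=\int_0^\infty m(u)\,du.
\end{equation}
Our target rate is
\begin{equation}
\Cd(\bm A)\equiv\frac1N\sum_{j=1}^N\Cs(\lambda_j).
\end{equation}

A code of length $T$ and rate $R$ maps $e^{RNT}$ messages to arrays in $\mathcal S^{N\times T}$. The columns pass through \eqref{eq:sys} with the same $\bm A$ and independent noise. The receiver knows $\bm A$. Both ends may use private randomness and a shared random dither, independent of the message and of $\bm A$. Error probabilities are averaged over this randomness. As in \cite{LLP}, every transmitted symbol must have distribution $P_X$.

Complexity counts real operations: arithmetic, comparison, rounding, elementary functions, the Gaussian distribution function, and uniform or Gaussian sampling. One singular value decomposition of $\bm A$ is allowed. Constants in $O(\cdot)$ and $\poly(\cdot)$ depend only on $P_X$. In particular, they do not depend on the SNR or the condition number.

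\begin{lemma}[Converse]\label{le:conv}
If $\bm A$ is rectangular diagonal, every code with error probability $P_e$ satisfies $(1-P_e)R\le\Cd(\bm A)+(\log2)/(NT)$, even if the transmitter knows $\bm A$.
\end{lemma}
\begin{IEEEproof}
The $NT$ scalar channels have independent noise and inputs of distribution $P_X$. Their total mutual information is at most $T\sum_j\Cs(\lambda_j)$. Apply Fano's inequality.
\end{IEEEproof}

We use the following form of polarization. It is the joint scaling theorem of \cite{MHU}, whose constants do not depend on the channel, applied to the symmetric channel $u\mapsto(u\oplus B,F)$; see \cite{Arikan} for the source formulation.

\begin{lemma}[Polarization]\label{le:polar}
There are absolute constants $c,C>0$ with the following property. Take $\nu=2^k$ independent copies of a pair $(B,F)$, with $B$ binary and $F$ finite-valued. Let $U_1,\dots,U_\nu$ be the polar transform of the $\nu$ bits, which is an invertible $\mathbb F_2$-linear map. For all but at most $\nu(H(B|F)+C\nu^{-c})/\log2$ positions $p$, the maximum a posteriori (MAP) estimate of $U_p$ from $U_1,\dots,U_{p-1}$ and all copies of $F$ has error probability at most $2^{-\nu^c}$. Given the law of $(B,F)$, the posterior probabilities can be computed in $\poly(\nu)$ operations.
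\end{lemma}

\section{Universal Syndrome Decoding}

A \emph{sequential source} consists of side information $Y$, bits $B_1,\dots,B_K$, and \emph{features} $F_k=f_k(Y,B_1,\dots,B_{k-1})$, each taking at most $Q$ values. Its \emph{cost} is $\sum_kH(B_k|F_k)$. A finite-valued variable with a feature can be included by writing it in binary and appending its earlier bits to the feature. By the chain rule, it contributes its conditional entropy given the feature.

The next lemma turns a bound on the cost into a decoder. It adapts the staircase of \cite{HU} to sequential sources.

\begin{lemma}[Universal Syndrome]\label{le:hash}
Given $K$, $h\in[0,K\log2]$ and $\eta\in(0,1/2)$, one can construct in time $\poly(K,1/\eta)$ a length $T\le\poly(K,1/\eta)$ and an $\mathbb F_2$-linear map $\mathsf H$ from $K\times T$ bit arrays to at most $T(h+\eta)/\log2$ bits, with the following property. For every sequential source of cost at most $h$, the bits of $T$ independent copies can be recovered from their syndrome under $\mathsf H$ and their side information with probability at least $1-\eta$. The decoder uses $\poly(K,Q,1/\eta)$ operations, feature evaluations and simulated samples of the source.
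\end{lemma}

\begin{IEEEproof}
\emph{Construction.} For a power of two $\nu$, put
\[
P=K\nu,\quad a=\lceil\log_2(P+1)\rceil,\quad D=\lceil4KP/\eta\rceil,\quad T=a\nu D,\quad\theta=\frac{\eta}{4KT}.
\]
Choose $\nu\ge4/\eta$ so that $KC\nu^{-c}\le\eta/4$ and $2^{-\nu^c}\le\theta^2$. Since $1/\theta$ is polynomial in $\nu$, $K$ and $1/\eta$, some $\nu\le\poly(K,1/\eta)$ suffices.

Split the $T$ columns into $D$ frames, each with $a$ groups of $\nu$ columns. In each group, apply the polar transform to each row and list the resulting $P$ bits row by row. The $a$ bits at position $p$ in frame $f$ form a symbol $U(f,p)\in\mathbb F_{2^a}$. Set $U(f,p)=0$ for $f\notin\{1,\dots,D\}$.

For $d=2,\dots,D+P$, the map $\mathsf H$ outputs the syndrome of the diagonal $(U(d-p,p))_{p=1}^P$ under a Reed--Solomon code with
\[
e_0=\min\{P,\lceil\nu(h+\eta/2)/\log2\rceil\}
\]
checks. This syndrome determines any $e_0$ erased symbols. The output length per column, in nats, is at most $(e_0/\nu)(1+P/D)\log2\le h+\eta$.

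\emph{Decoding.} The decoder first estimates the law of each $(B_k,F_k)$ by simulation. With polynomially many samples and probability at least $1-\eta/4$, all estimates are within $\theta$ in total variation and within $\eta/(4K)$ in conditional entropy. Fix such estimates.

The diagonals are processed in increasing order. When $U(f,p)$ is reached, all earlier positions of frame $f$ are known. Hence the earlier rows are known, and so are the features of the current row. The decoder computes the posteriors of the $a$ bits under the estimated law. If each MAP decision has posterior error probability at most $\theta$, it accepts the symbol. Otherwise it erases the symbol. It then fills the erasures of the diagonal from the syndrome.

\emph{Analysis.} Call a position exceptional if Lemma~\ref{le:polar}, applied to the estimated law of its row, gives no bound for it. There are at most $e_0$ such positions. It suffices to show that, given correct earlier decisions, no accepted bit is wrong and only exceptional positions are erased.

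For row $k$, these events depend only on the $T$ copies of $(B_k,F_k)$. Under the estimated law, a wrong bit is accepted with probability at most $T\theta$. By Markov's inequality, a non-exceptional position is erased with probability at most $T2^{-\nu^c}/\theta\le T\theta$. Passing to the true law adds at most $T\theta$. The sum over the rows is $3KT\theta=3\eta/4$.
\end{IEEEproof}

\section{Area Properties of Arbitrary Linear Systems}

We now construct two sequential sources whose costs are controlled by $\Cd(\bm A)$.

\subsection{Completing the Weak Eigenmodes}

By \eqref{eq:immse}, the point $\lambda_j$ divides the area under $m$ into $\Cs(\lambda_j)$ on its left and $H_X-\Cs(\lambda_j)$ on its right. We show that the right part pays for raising eigenmode $j$ to a high SNR. The artificial noise used for this purpose is generated from data bits, which the receiver eventually recovers. Its entropy therefore causes no loss of rate.

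\begin{lemma}[Area Property]\label{le:area}
For every $\bm A$ and every sufficiently small $\delta$ with $1/\delta$ an integer, there is a sequential source with the following properties.
\begin{itemize}
\item From $\bm A$, $\kappa$ uniform seed bits and private randomness, the transmitter generates a vector $\bm x$ with independent $P_X$ entries and the bits $B_1,\dots,B_K$. These bits include the seeds.
\item The receiver generates $Y$ from $\bm A$, $\bm y=\bm{Ax}+\bm n$ and private randomness.
\item The cost is at most $\kappa\log2-N\Cd(\bm A)+O(N\sqrt\delta)$.
\end{itemize}
Here $K,Q\le\poly(N,1/\delta)$, and all maps take $\poly(M,N,1/\delta)$ operations. The threshold for $\delta$ depends only on $P_X$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: Ideal observations.} Put $L=\delta^{-2}$ and $k_j=\min\{L,\lfloor\lambda_j/\delta\rfloor\}$. Consider
\[
w_{j,l}=\sqrt\delta\,\bm v_j^{\rm H}\bm x+z_{j,l},\qquad 1\le j\le N,\quad1\le l\le L,
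\]
with independent $z_{j,l}\sim\mathcal{CN}(0,1)$.

The receiver can produce those with $l\le k_j$. Indeed, for $\lambda_j>0$ it has $\tilde y_j=\lambda_j^{-1/2}\bm v_j^{\rm H}\bm A^{\rm H}\bm y=\sqrt{\lambda_j}\,\bm v_j^{\rm H}\bm x+\tilde n_j$, with independent $\tilde n_j\sim\mathcal{CN}(0,1)$. Let $\bm c\in\mathbb R^{k_j}$ have all entries equal to $\sqrt{\delta/\lambda_j}$, so that $\|\bm c\|\le1$. With fresh $\bm g\sim\mathcal{CN}(\bm0,\bm I)$, the vector $\bm c\tilde y_j+(\bm I-\bm c\bm c^{\rm T})^{1/2}\bm g$ has the required law. These observations form $Y$. Let $\mathcal M=\{(j,l):k_j<l\le L\}$ index the missing ones.

The first $l$ levels give the statistic
\begin{equation}\label{eq:white}
\bm r_l=\frac1{\sqrt l}\sum_{l'\le l}\sum_{j=1}^N\bm v_jw_{j,l'}=\sqrt{l\delta}\,\bm x+\bm z_l,\qquad\bm z_l\sim\mathcal{CN}(\bm0,\bm I),
\end{equation}
with $\bm z_l$ independent of $\bm x$. Let $\hat{\bm x}_l=\hat\phi_{l\delta}(\bm r_l)$ entrywise, and $\hat{\bm x}_0=\E\bm x$. The entries of $\bm x-\hat{\bm x}_l$ are independent, with mean zero and variance $m(l\delta)$. The error variance is thus the same in every direction, and
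\begin{equation}\label{eq:innov}
\E\big|w_{j,l}-\sqrt\delta\,\bm v_j^{\rm H}\hat{\bm x}_{l-1}\big|^2=1+\delta\,m((l-1)\delta).
\end{equation}

\emph{Step 2: Quantization and seeds.} Write $\|\cdot\|_{L^2}=(\E\|\cdot\|^2)^{1/2}$ and put $\Delta=\delta^4/N$. Let $[\,\cdot\,]$ round the real and imaginary parts to the nearest points of $\Delta\mathbb Z\cap[-1/\Delta,1/\Delta]$. For $z\sim\mathcal{CN}(0,1)$ and small $\Delta$,
\begin{equation}\label{eq:qz}
\|[z]-z\|_{L^2}\le\Delta,\qquad H([z])\ge\log(\pi e/\Delta^2)-\Delta.
\end{equation}
Without clipping, the error is at most $\Delta/\sqrt2$ and the entropy is at least $\log(\pi e/\Delta^2)$. Clipping subtracts a lattice variable whose second moment, and hence entropy, is exponentially small in $\Delta^{-2}$. This gives \eqref{eq:qz}.

The transmitter generates each $x_i$, and each $[z_{j,l}]$ with $(j,l)\in\mathcal M$, from its own uniform seed $\sigma\in\{0,\dots,2^b-1\}$. It applies the quantile function of the desired variable $\zeta$, for any ordering of its values, to $(\sigma+\omega)/2^b$. Here $\omega$ is private and uniform on $[0,1]$. If $\zeta$ has $Z$ values, at most $Z$ seeds leave it undetermined, so $H(\zeta|\sigma)\le2^{-b}Z\log Z$. Some $b=O(\log(1/\Delta))$ therefore gives
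\begin{equation}\label{eq:seed}
H(\sigma|\zeta)\le b\log2-H(\zeta)+\Delta.
\end{equation}
Thus $\kappa=b(N+|\mathcal M|)$. For $(j,l)\in\mathcal M$, the transmitter forms
\[
\bar w_{j,l}=[\sqrt\delta\,\bm v_j^{\rm H}\bm x]+[z_{j,l}].
\]
The first argument is $O(\sqrt{\delta N})$ and is not clipped, so $\|\bar w_{j,l}-w_{j,l}\|_{L^2}\le2\Delta$.

Define $\bar{\bm r}_l$ and $\bar{\bm x}_l$ as in Step 1, with $\bar w$ in place of $w$ on $\mathcal M$. Then $\|\bar{\bm r}_l-\bm r_l\|_{L^2}\le2\Delta\sqrt{lN}$. The real Jacobian of $\hat\phi_\rho$ is $2\sqrt\rho$ times the posterior covariance, so $\hat\phi_\rho$ is $O(\sqrt\rho)$-Lipschitz. Hence
\begin{equation}\label{eq:pert}
\|\bar{\bm x}_l-\hat{\bm x}_l\|_{L^2}=O(L\Delta\sqrt{\delta N})=O(\delta^{5/2}).
\end{equation}

\emph{Step 3: The source and its cost.} The source lists three groups of variables.

First come the $\bar w_{j,l}$, in increasing order of $l$, with features $F_{j,l}=[\sqrt\delta\,\bm v_j^{\rm H}\bar{\bm x}_{l-1}]$. Each feature depends only on $Y$ and lower levels, and again no clipping occurs. By \eqref{eq:innov} and \eqref{eq:pert},
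\[
\E|\bar w_{j,l}-F_{j,l}|^2\le1+\delta\,m((l-1)\delta)+O(\delta^3).
\]
A variable $\xi$ on $\Delta(\mathbb Z+{\rm i}\mathbb Z)$ satisfies $H(\xi)\le\log\big(\pi e(\E|\xi|^2+\Delta^2/6)/\Delta^2\big)$. To see this, add a uniform point of a lattice cell and use the Gaussian bound on differential entropy. With \eqref{eq:qz}, we obtain
\begin{equation}\label{eq:net}
H(\bar w_{j,l}|F_{j,l})-H([z])\le\delta\,m((l-1)\delta)+O(\delta^3).
\end{equation}

Next come the $x_i$. The feature of $x_i$ is the constellation point nearest to entry $i$ of $\bar{\bm x}_L$. Since $m(L\delta)\le\delta$, it is wrong with probability $O(\delta)$. By Fano's inequality, each $x_i$ costs $O(\sqrt\delta)$. The same argument gives $H_X-\Cs(L\delta)=O(\sqrt\delta)$. Together with $m\le1$, this shows that $\Cs(k_j\delta)\ge\Cs(\lambda_j)-O(\sqrt\delta)$.

Last come the seeds. The feature of a seed is the variable it generated, which is now known because $[z_{j,l}]=\bar w_{j,l}-[\sqrt\delta\,\bm v_j^{\rm H}\bm x]$.

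By \eqref{eq:seed}, \eqref{eq:net} and $|\mathcal M|\le N\delta^{-2}$, the total cost is at most
\[
\kappa\log2-NH_X+\sum_{j=1}^N\sum_{l=k_j+1}^L\delta\,m((l-1)\delta)+O(N\sqrt\delta).
\]
As $m$ is non-increasing, the inner sum is at most $\delta+H_X-\Cs(k_j\delta)$. The stated bound follows. All alphabets have size $\poly(N,1/\delta)$.
\end{IEEEproof}

\subsection{LMMSE Cancellation with Binary Signaling}

For binary symbols, no artificial observations are needed. Consider the real system
\begin{equation}\label{eq:real}
\bm y=\sum_{k=1}^K\bm a_kb_k+\bm n,\qquad\bm n\sim\mathcal N(\bm0,\bm I),
\end{equation}
with independent uniform signs $b_k$. LMMSE cancellation computes
\[
t_k=\bm a_k^{\rm T}\bm\Sigma_k^{-1}\Big(\bm y-\sum_{i<k}\bm a_ib_i\Big),\qquad\bm\Sigma_k=\bm I+\sum_{i>k}\bm a_i\bm a_i^{\rm T}.
\]
It assigns probability $1/(1+e^{-2t_k})$ to $b_k=1$. Its log-loss is $\ell(b_kt_k)$, where $\ell(t)=\log(1+e^{-2t})$.

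Let $g\sim\mathcal N(0,1)$. Write $\Cb(\rho)$ and $\mb(\rho)$ for the mutual information and MMSE of the channel $\sqrt\rho\,b_1+g$. Then
\[
\Cb(\rho)=\log2-\E\ell(\rho+\sqrt\rho\,g)=\frac12\int_0^\rho\mb(u)\,du.
\]
For $S>0$ and $0\le q\le S$, define
\[
\psi(S,q)=0.252\,\frac{q^2e^{-S/2}}{\sqrt{2+S}}.
\]
The next two lemmas, proved in the appendices, place $\psi$ between a loss and a gain.

\begin{lemma}[Interference Loss]\label{le:loss}
Let $t=S+\sum_i\beta_i\varepsilon_i+\sqrt{S-q}\,g$, where the finitely many $\varepsilon_i$ are uniform signs, independent of each other and of $g$, and $\sum_i\beta_i^2=q$. Then $\log2-\E\ell(t)\ge\Cb(S)-\psi(S,q)$.
\end{lemma}

\begin{lemma}[Area Gain]\label{le:gain}
Let $\Omega\subset[0,\infty)$ be a finite union of bounded intervals with
\begin{equation}\label{eq:mom}
\int_\Omega\frac{d\rho}{1+\rho}=\log(1+S),\qquad\int_\Omega\frac{d\rho}{(1+\rho)^2}=\frac{S-q}{1+S}.
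\end{equation}
Then $\Cb(S)\ge\frac12\int_\Omega\mb(\rho)\,d\rho+\psi(S,q)$.
\end{lemma}

\begin{theorem}[Rate of LMMSE Cancellation]\label{th:sic}
For all real vectors $\bm a_1,\dots,\bm a_K$ in \eqref{eq:real},
\begin{equation}
\sum_{k=1}^K\big(\log2-\E\ell(b_kt_k)\big)\ge\tr\Cb\Big(\sum_{k=1}^K\bm a_k\bm a_k^{\rm T}\Big),
\end{equation}
where $\tr\Cb(\cdot)$ is the sum of $\Cb$ over the eigenvalues.
\end{theorem}

\begin{IEEEproof}
We show that term $k$ is at least $\tr\Cb(\bm\Sigma_{k-1}-\bm I)-\tr\Cb(\bm\Sigma_k-\bm I)$. These differences telescope to the right side.

The case $\bm a_k=\bm0$ is trivial. Otherwise put $\bm w=\bm\Sigma_k^{-1}\bm a_k$, $S=\bm w^{\rm T}\bm a_k$, $\beta_i=\bm w^{\rm T}\bm a_i$ for $i>k$, and $q=\sum_{i>k}\beta_i^2$. Since $S=\bm w^{\rm T}\bm\Sigma_k\bm w=\|\bm w\|^2+q$, the variable $b_kt_k$ has the law of $t$ in Lemma~\ref{le:loss}.

Let $\mu_j$ and $\mu_j'$ be the ordered eigenvalues of $\bm\Sigma_k-\bm I$ and $\bm\Sigma_{k-1}-\bm I$. The matrices differ by $\bm a_k\bm a_k^{\rm T}$, so their eigenvalues interlace. The intervals $[\mu_j,\mu_j']$ therefore have disjoint interiors. Their union $\Omega$ satisfies
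\begin{align*}
\int_\Omega\frac{d\rho}{1+\rho}&=\log\frac{\det\bm\Sigma_{k-1}}{\det\bm\Sigma_k}=\log(1+S),\\
\int_\Omega\frac{d\rho}{(1+\rho)^2}&=\tr\bm\Sigma_k^{-1}-\tr\bm\Sigma_{k-1}^{-1}=\frac{\|\bm w\|^2}{1+S},
\end{align*}
by the determinant lemma and the Sherman--Morrison formula. This is \eqref{eq:mom}. The two lemmas now give
\[
\log2-\E\ell(b_kt_k)\ge\frac12\int_\Omega\mb(\rho)\,d\rho=\sum_j\big(\Cb(\mu_j')-\Cb(\mu_j)\big),
\]
as required.
\end{IEEEproof}

\section{Achievable Rates in Coded Linear Systems}

\subsection{Arbitrary Constellations}

\begin{theorem}[Matrix Known at Both Ends]\label{th:any}
Fix $P_X$ on a finite constellation. For every $\bm A\in\mathbb C^{M\times N}$ known to both ends and every $\epsilon\in(0,1/2)$, there is a dithered code with rate at least $\Cd(\bm A)-\epsilon$ and error probability at most $\epsilon$. Its length is $\poly(N,1/\epsilon)$. Construction, encoding and decoding take $\poly(M,N,1/\epsilon)$ operations.
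\end{theorem}

\begin{IEEEproof}
We may assume $\Cd>\epsilon$. Take $\delta$ of order $\epsilon^2$ in Lemma~\ref{le:area}, so that the cost is at most $h=\kappa\log2-N(\Cd-\epsilon/4)$. Apply Lemma~\ref{le:hash} with a value $\eta\le\epsilon/4$ fixed below.

\emph{Chaining.} We send $J$ blocks of $T$ channel uses. The $T\kappa$ seed bits of a block consist of the syndrome of the preceding block (zeros for the first block) and fresh message bits. They are scrambled by an independent uniform dither. Each block then consists of $T$ independent copies of the source in Lemma~\ref{le:area}. Its fresh bits amount to at least
\[
T(\kappa\log2-h-\eta)\ge TN(\Cd-\epsilon/2)
\]
nats. Given the syndrome of the last block, the receiver recovers its seeds by Lemma~\ref{le:hash}. These contain the syndrome of the preceding block, and decoding continues backwards. The receiver can simulate the source because it knows $\bm A$. The total failure probability is at most $J\eta$.

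\emph{Termination.} The last syndrome has at most $T(K+1)$ bits. Each bit selects one of two $N\times T_0$ arrays with independent $P_X$ entries, both taken from the dither. Minimum-distance decoding of the bit fails with probability at most $(\E e^{-\|\bm{Ad}\|^2/4})^{T_0}$, where $\bm d$ is the difference of two independent input vectors.

Since $\Cs(\lambda)\le\lambda$, some column $i$ of $\bm A$ has squared norm at least $\epsilon$. Changing the sign of $d_i$ preserves the law of $\bm d$. By the parallelogram identity, $\|\bm{Ad}\|^2\ge\epsilon|d_i|^2$ for at least one of the two signs. Hence
\[
\E e^{-\|\bm{Ad}\|^2/4}\le\tfrac12+\tfrac12\E e^{-\epsilon|d_i|^2/4}\le1-c_1\epsilon,
\]
where $c_1>0$ depends only on $P_X$. Some $T_0=O(\epsilon^{-1}\log(TK/\epsilon))$ thus delivers the whole syndrome with probability at least $1-\epsilon/2$.

\emph{Parameters.} Take $J=\lceil2H_X(K+1)T_0/\epsilon\rceil$. Termination then reduces the rate by at most $\epsilon/2$. As $J$ grows only logarithmically in $1/\eta$, some $\eta\ge1/\poly(N,1/\epsilon)$ satisfies $J\eta\le\epsilon/2$. All transmitted symbols have distribution $P_X$, and all parameters are polynomially bounded.
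\end{IEEEproof}

\subsection{One QPSK Code for All Matrices}

\begin{theorem}[Matrix Known Only at the Receiver]\label{th:qpsk}
Let $P_X$ be uniform on QPSK. For every $N$, $R\in(0,\log4)$ and $\epsilon\in(0,1/2)$, there is a dithered binary linear code of rate at least $R-\epsilon$ that depends only on $(N,R,\epsilon)$. Its length, construction time and encoding time are $\poly(N,1/\epsilon)$. For every $M$ and every $\bm A\in\mathbb C^{M\times N}$ with $\Cd(\bm A)\ge R$, it can be decoded with error probability at most $\epsilon$ in $\poly(M,N,1/\epsilon)$ operations.
\end{theorem}

\begin{IEEEproof}
We may assume $R>\epsilon$. Apply Lemma~\ref{le:hash} with $K=2N$, $h=N(\log4-R+\epsilon/2)$ and $\eta=\epsilon/2$. The code is the kernel of $\mathsf H$. Its rate is at least $R-\epsilon$, and Gaussian elimination gives a generator matrix. The transmitter adds a uniform binary dither and maps pairs of bits to the real and imaginary signs of QPSK symbols. The transmitted bits are then independent and uniform. Their syndrome equals that of the dither and is known to the receiver.

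It remains to give features of cost at most $h$. After multiplication by $\sqrt2$, the real form of \eqref{eq:sys} is \eqref{eq:real}. Its Gram matrix has each $\lambda_j$ as an eigenvalue twice, and $\Cs=2\Cb$. By Theorem~\ref{th:sic},
\[
\sum_k\E\ell(b_kt_k)\le N(\log4-\Cd(\bm A)).
\]
Put $Q=\lceil4/\epsilon\rceil$, $p_k=1/(1+e^{-2t_k})$ and $F_k=\lceil Qp_k\rceil$. Assign probability $F_k/(Q+1)$ to $b_k=1$. Since $F_k\ge Qp_k$ and $Q+1-F_k\ge Q(1-p_k)$, the log-loss of this prediction is at most $\ell(b_kt_k)+1/Q$. Its expectation bounds $H(b_k|F_k)$ from above. The cost is therefore at most $N(\log4-R)+2N/Q\le h$.
\end{IEEEproof}

By Lemma~\ref{le:conv}, neither theorem holds with $\Cd$ replaced by a larger function of the singular values. In particular, the codes of Theorem~\ref{th:qpsk} approach the compound capacity of the class $\{\bm A:\Cd(\bm A)\ge R\}$. A particular matrix may support more, and we turn to such matrices next.

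\subsection{The Same Code in a LUIS}

The code of Theorem~\ref{th:qpsk} does not depend on the features, so the receiver may use a better detector when one is available. Let $\bm A$ be right-unitarily invariant with bounded norm, and let $M,N\to\infty$ at a fixed ratio. Suppose that the spectral law of $\bm A^{\rm H}\bm A$ converges almost surely to a law with positive mean and R-transform $\mathcal R$.

For $\alpha\in(0,1]$, the last $\lceil\alpha N\rceil$ columns of $\bm A$ again form a LUIS, with R-transform $\mathcal R(\alpha\,\cdot)$ \cite[Lecture~14]{NS}. We use the SE theorem for un-coded inputs \cite{RSF,Takeuchi}, as recalled in \cite[Sections~III and IV]{LLP}. After a fixed number $\tau$ of iterations on this subsystem, OAMP gives statistics $r_i$ such that the empirical law of $(x_i,r_i)$ converges in probability to the law of $(x,\sqrt{\rho_\tau(\alpha)}\,x+z)$. As $\tau\to\infty$, $\rho_\tau(\alpha)$ converges to a solution $\rho(\alpha)$ of
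\begin{equation}\label{eq:fp}
\rho=\mathcal R(-\alpha\,m(\rho)).
\end{equation}

\begin{assumption}\label{as:se}
The function $\rho(\alpha)$ is continuous on $(0,1]$, and \eqref{eq:fp} has only one solution at $\alpha=1$.
\end{assumption}

With $\rho^*=\rho(1)$ and $v^*=m(\rho^*)$, the replica constrained capacity \cite[Lemma~1]{LLP} is
\[
C^{\rm Rep}_{\rm LUIS}=\int_0^{v^*}\mathcal R(-z)\,dz+\Cs(\rho^*)-\rho^*v^*.
\]

\begin{theorem}[Replica Capacity without Matching]\label{th:luis}
For QPSK, suppose that Assumption~\ref{as:se} holds. Fix $R\in(0,C^{\rm Rep}_{\rm LUIS})$ and $\epsilon\in(0,1/2)$. With probability tending to one over $\bm A$, an OAMP-based receiver decodes the code of Theorem~\ref{th:qpsk} with error probability at most $\epsilon$, in time polynomial in $N$. The constants may depend on the limiting spectrum, $R$ and $\epsilon$.
\end{theorem}

\begin{IEEEproof}
We first derive the successive-decoding identity, known for random spreading from \cite{GV}:
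\begin{equation}\label{eq:succ}
\int_0^1\Cs(\rho(\alpha))\,d\alpha=C^{\rm Rep}_{\rm LUIS}.
\end{equation}
If the spectrum is a point mass, $\rho(\alpha)$ is constant. Otherwise $v\mapsto\mathcal R(-v)$ is strictly decreasing, so \eqref{eq:fp} makes $\rho(\alpha)$ injective. By continuity, it is monotone in both cases. Put $u=\alpha m(\rho(\alpha))$ and
\[
\Phi(\alpha)=\alpha\Cs(\rho)+\int_0^u\mathcal R(-z)\,dz-\rho u.
\]
The chain rule for continuous functions of bounded variation, with \eqref{eq:immse} and \eqref{eq:fp}, gives $d\Phi=\Cs(\rho)\,d\alpha$. Also $\Phi(0+)=0$, since $\rho\le\mathcal R(0)$. This proves \eqref{eq:succ}.

Choose $0=\alpha_0<\dots<\alpha_J=1$ and $\tau$, independent of $N$, such that
\[
R'\equiv\sum_{j}(\alpha_j-\alpha_{j-1})\Cs(\rho_\tau(\alpha_j))>R.
\]
Consider the symbols that are among the last $\lceil\alpha_jN\rceil$ but not among the last $\lceil\alpha_{j-1}N\rceil$. To predict them, cancel all symbols preceding the last $\lceil\alpha_jN\rceil$ and run $\tau$ iterations of OAMP. Form the features as in Theorem~\ref{th:qpsk}, with the real and imaginary parts of $\sqrt{2\rho_\tau(\alpha_j)}\,r_i$ in place of $t_k$.

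The pairs $(x_i,r_i)$ are exchangeable, so their empirical law on this group also has the SE limit. The quantized log-loss is bounded and continuous almost everywhere. Its sum over all bits, divided by $N$, thus converges in $L^1$ to a constant no larger than $\log4-R'+\epsilon/2$. So does its conditional expectation given $\bm A$. With probability tending to one, the cost given $\bm A$ is at most $N(\log4-R+\epsilon/2)$, and Lemma~\ref{le:hash} applies.
\end{IEEEproof}

\section{Conclusion}

We determined the largest rate that polynomial-time coding can guarantee from the singular values of a linear system with a fixed constellation. It is the constrained capacity of the diagonal system. This holds for all finite constellations when the transmitter knows the matrix, and for QPSK when it does not. Under Assumption~\ref{as:se}, the same QPSK codes approach the replica constrained capacity of a LUIS. Removing the transmitter's knowledge for general constellations remains open. Our polynomial bounds have large degrees, and we make no claim about practical block lengths.

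\appendices
\section{Proof of Lemma~\ref{le:loss}}

\emph{A bound on the fourth derivative.} With $u=\tanh^2t$, we have $-\ell^{(4)}(t)=2(1-u)(1-3u)$. This is non-positive for $u\ge1/3$. For $u<1/3$,
\[
-\log\big((1-u)(1-3u)\big)=\sum_{n\ge1}\frac{1+3^n}{n}u^n\ge\frac{4u}{1-u}=4\sinh^2t\ge4t^2.
\]
Thus $-\ell^{(4)}(t)\le2e^{-4t^2}$ for all $t$. Put $v=S-q$ and $\ell_v(a)=\E\ell(a+\sqrt v\,g)$. Gaussian integration and the inequality $4a^2/(1+8v)+(1+8v)/16\ge a$ give
\[
-\ell_v^{(4)}(a)\le\frac{2e^{-4a^2/(1+8v)}}{\sqrt{1+8v}}\le C_ve^{-a},\qquad C_v=\frac{2e^{1/16+v/2}}{\sqrt{1+8v}}.
\]
Hence $f(a)=\ell_v(a)+C_ve^{-a}$ has a convex second derivative.

\emph{Replacing signs by Gaussians.} We use a classical comparison; see \cite{Eaton}. The function $u\mapsto f(a+\sqrt u)+f(a-\sqrt u)$ has derivative $\frac12\int_{-1}^1f''(a+s\sqrt u)\,ds$, which is non-decreasing in $u$. It is therefore convex, and Jensen's inequality gives $\E f(a+\beta\varepsilon_1)\le\E f(a+\beta g)$. Replacing the signs one at a time yields
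\begin{equation}\label{eq:lind}
\E\ell(t)-\E\ell(S+\sqrt S\,g)\le C_ve^{-S}\Big(e^{q/2}-\prod_i\cosh\beta_i\Big).
\end{equation}

\emph{Evaluating the bound.} The function $\log\cosh\sqrt u$ is concave and vanishes at zero, so $\prod_i\cosh\beta_i\ge\cosh\sqrt q$. Moreover,
\[
(1+q/4)\big(e^{q/2}-\cosh\sqrt q\big)\le\frac{q^2}{12}e^{q/2}.
\]
To check this, compare the coefficients of $q^n$ after multiplying them by $2^nn!$. Both vanish for $n\le1$. For $n=2$ both equal $2/3$, and for $n=3$ they are $29/15$ and $2$. For $n\ge4$, the left one is at most $1+n/2$ and the right one is $n(n-1)/3$.

Finally, $(1+q/4)^2(1+8v)\ge1+S/2$. The right side of \eqref{eq:lind} is thus at most
\[
\frac{\sqrt2\,e^{1/16}}{6}\cdot\frac{q^2e^{-S/2}}{\sqrt{2+S}},
\]
and $\sqrt2\,e^{1/16}/6<0.251$. \hfill\IEEEQED

\section{Proof of Lemma~\ref{le:gain}}

\emph{Two bounds on the binary MMSE.} Put $r(\rho)=(1+\rho)\mb(\rho)$. Its monotonicity is due to \cite{CSW}; we need a quantitative form. Let $\xi=\sqrt\rho\,g$ and $a_p=\E\sech^p\xi$. A Gaussian change of measure gives
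\[
\mb(\rho)=\E\sech^2(\rho+\xi)=e^{-\rho/2}a_1.
\]
Since $\sech''=\sech-2\sech^3$, the heat equation gives $\mb'(\rho)=-e^{-\rho/2}a_3$. By Gaussian integration by parts and $\xi\tanh\xi\ge\tanh^2\xi$,
\[
\rho(2a_3-a_1)=\E[\xi\sech\xi\tanh\xi]\ge a_1-a_3.
\]
Hence $a_3/a_1\ge(1+\rho)/(1+2\rho)$. Using also $\sech\xi\ge e^{-\xi^2/2}$, we obtain
\begin{equation}\label{eq:r}
-\frac{r'(\rho)}{r(\rho)}\ge\gamma(\rho)\equiv\frac{\rho^2}{(1+\rho)(1+2\rho)},\qquad r(S)\ge\sqrt{1+S}\,e^{-S/2}.
\end{equation}

\emph{Reduction to one integral.} Let $E_1=[0,S]\setminus\Omega$ and $E_2=\Omega\setminus[0,S]$. By \eqref{eq:mom}, these sets have the same mass under $d\rho/(1+\rho)$, and this mass is at most $\log(1+S)$. Since $r$ is decreasing, \eqref{eq:mom} also gives
\begin{align*}
G\equiv2\Cb(S)-\int_\Omega\mb(\rho)\,d\rho&=\int_{E_1\cup E_2}\frac{|r(\rho)-r(S)|}{1+\rho}\,d\rho,\\
q&=\int_{E_1\cup E_2}\frac{|S-\rho|}{(1+\rho)^2}\,d\rho.
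\end{align*}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
q^2\le\frac{G\,(\mathcal J_1+\mathcal J_2)}{r(S)},\qquad\mathcal J_i=\int_{E_i}\frac{(S-\rho)^2}{(1+\rho)^3\,|r(\rho)/r(S)-1|}\,d\rho.
\end{equation}

\emph{The part below $S$.} Apply Jensen's inequality to the convex function $1/((1+u)(1+2u))$ under the density $3u^2/S^3$ on $[0,S]$. This gives
\[
\frac1S\int_0^S\gamma(u)\,du\ge\frac{S^2/3}{(1+3S/4)(1+3S/2)}\ge\frac{8S^2}{27(1+S)^2}.
\]
Since $\gamma$ is increasing, its average over $[\rho,S]$ obeys the same bound. By \eqref{eq:r}, $r(\rho)/r(S)-1\ge\int_\rho^S\gamma(u)\,du$ for $\rho<S$. Therefore
\[
\mathcal J_1\le\frac{27(1+S)^2}{8S^2}\int_0^S\frac{S-\rho}{(1+\rho)^3}\,d\rho=\frac{27}{16}(1+S).
\]

\emph{The part above $S$.} For $\rho>S$, put
\[
s=\frac{\rho-S}{1+\rho},\qquad t_0=\frac S{1+S},\qquad t_1=\frac\rho{1+\rho},\qquad d=t_1-t_0=\frac s{1+S}.
\]
Substitute $t=u/(1+u)$ and apply Chebyshev's integral inequality to the increasing functions $t^2$ and $(1-t)^{-2}$. Then
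\[
\Gamma\equiv\int_S^\rho\gamma(u)\,du=\int_{t_0}^{t_1}\frac{t^2\,dt}{(1+t)(1-t)^2}\ge\frac{t_0^2+t_0d+d^2/3}{1+t_1}\,(\rho-S).
\]
We have $t_0^2+t_0d+d^2/3\ge2t_0d$, $d(\rho-S)=s^2/(1-s)$ and $1+t_1\le(1+t_0)(1+s)$. Hence
\[
\frac{s^2}{\Gamma}\le(1-s^2)\frac{1+t_0}{2t_0}=(1-s^2)\Big(1+\frac1{2S}\Big).
\]
By \eqref{eq:r}, $r(\rho)/r(S)\le e^{-\Gamma}\le1/(1+\Gamma)$. It follows that
\[
\frac{s^2}{1-r(\rho)/r(S)}\le s^2+\frac{s^2}\Gamma\le1+\frac1{2S}.
\]
Integrate over $E_2$ against $d\rho/(1+\rho)$ and use $\log(1+S)\le S/\sqrt{1+S}$. This gives $\mathcal J_2\le(S+\frac12)/\sqrt{1+S}\le\sqrt{1+S}$.

\emph{Combining the two parts.} By Cauchy--Schwarz once more,
\[
\mathcal J_1+\mathcal J_2\le\sqrt{1+S}\,\Big(\frac{27}{16}\sqrt{1+S}+1\Big)\le\frac{\sqrt{985}}{16}\sqrt{(1+S)(2+S)}.
\]
With \eqref{eq:r} and \eqref{eq:cs}, we conclude that
\[
\frac G2\ge\frac8{\sqrt{985}}\cdot\frac{q^2e^{-S/2}}{\sqrt{2+S}},
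\]
and $8/\sqrt{985}>0.254$. \hfill\IEEEQED

\end{document}
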